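\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\epsilon}
\newcommand{\D}{\Delta}
\newcommand{\la}{\lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}

\begin{document}

\title{Noise-Induced Order and the Conformism Threshold of the Raffaelli--Marsili Voting Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the model of Raffaelli and Marsili, voters with uniformly random private rankings of $S$ alternatives give weight $\e$ to agreeing with the majority, and cast transitive votes at inverse temperature $\beta$. At zero temperature an infinite population polarizes at $\e=2/3$, and the polarized region was reported to grow with $S$. We prove that, for all $S$ and $\beta$, there is no polarization if $\e\le 2/3-C/(\beta S)$. For bounded $\beta$ and large $\beta S$ this is sharp up to the constant: the population polarizes as soon as $\e\ge 2/3-c/(\beta S)$. Hence noise creates order which is absent at zero temperature, the phase diagram is re-entrant, and adding alternatives can destroy polarization. For fixed $\beta$ and $\e=2/3-x/S$, the large $S$ limit of the mean square magnetization jumps from one to zero at a critical value $x>0$. For fixed $\beta$ and $\e<2/3$, the logarithm of the probability of a transitive majority is asymptotic to that of independent voters.
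\end{abstract}

\maketitle

\section{Introduction}

A population which compares alternatives two at a time by majority vote may fail to rank them. For many independent voters with random preferences, the probability $P(S)$ that the majority over $S$ alternatives is transitive decays as $\exp[-\Theta(S^{5/3})]$ \cite{Mossel}. It is natural to ask how strongly voters must imitate each other in order to change this picture.

Raffaelli and Marsili \cite{RM} posed this question in a mean field model where each voter weighs her own ranking against the majority, with weights $1-\e$ and $\e$, and makes errors at temperature $1/\beta$. For $S=2$ this is the random field Ising model \cite{Aharony}. They located the two ends of the transition line, at $\beta=3/(S+1)$ for $\e=1$ and at $\e=2/3$ for $\beta=\infty$, and they computed the line numerically for $S=2,3,5$. They concluded that the ferromagnetic region grows with $S$, and that a population with $\e>2/3$ polarizes when $S$ is large enough.

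Koehler and Mossel \cite{KM} later studied rigorously the edge $\e=1$, where the private rankings play no role. They confirmed the critical point for $S=3$, placed it between $1/(S-1)$ and $3/(S+1)$ in general, and pointed to the limit of many alternatives as not fully understood. A variant with local interaction was simulated in Ref.~\cite{Columbu}, and the large $S$ limit of one noisy ranking was solved by Starr \cite{Starr}. None of these works locates the transition for large $S$ in the presence of private rankings.

In this paper we first prove a lower bound on the conformism needed for polarization. It holds for all $S$ and $\beta$, and it falls short of $2/3$ by a term of order $1/(\beta S)$.

Secondly, we show that this term is really there when $\beta$ is bounded and $\beta S$ is large. Thus at fixed temperature the condition $\e>2/3$ of Ref.~\cite{RM} can be improved to $\e\ge2/3$, and no further. For $\e$ slightly smaller than $2/3$ the population is polarized in a long range of values of $S$, and it loses its polarization when $S$ grows beyond that range. So the ferromagnetic region does not grow monotonically with $S$. The order found below $2/3$ is caused by the voters' errors, an instance of ``order by disorder'' \cite{Villain}.

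We finally show that at fixed $\beta$ the transition is sharp on the scale $1/S$, and that for fixed $\e<2/3$ conformism does not affect the leading exponential decay of $P(S)$.

\section{Interacting voters}

We encode a ranking by the antisymmetric matrix with $v^{ab}=1$ if $a$ is above $b$ and $v^{ab}=-1$ if it is below. For antisymmetric matrices we write $x\cdot y=\sum_{a<b}x^{ab}y^{ab}$, $|x|^2=x\cdot x$ and $\|x\|_\infty=\max|x^{ab}|$. The private rankings $\D_1,\ldots,\D_N$ are independent and uniform. The votes $v_i$ are also rankings (the constrained case of Ref.~\cite{RM}), with Gibbs weight
\[
\exp\Big[h\sum_i\D_i\cdot v_i+\frac{\beta\e}{2N}\Big|\sum_i v_i\Big|^2\Big],\qquad h=\beta(1-\e).
\]
Throughout, $S\ge2$, $0<\beta<\infty$ and $0<\e<1$, and the limit $N\to\infty$ is taken first. The magnetization $m=N^{-1}\sum_i v_i$ then concentrates on the global minima of the free energy \cite{RM}
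\begin{equation}
f(m)=\frac{\e}{2}|m|^2-\frac1\beta\,\E\log\sum_v e^{(h\D+\beta\e m)\cdot v},
\end{equation}
where $\E$ averages over a uniform ranking $\D$. We call the population {\em paramagnetic} if $m=0$ is the only global minimum and the Hessian there is positive definite. We call it {\em ferromagnetic}, or polarized, if $\min f<f(0)$. The mean square magnetization is $Q=|m|^2/\binom S2$. It is close to one when almost all voters agree on almost all pairs.

We shall prove the following four statements.

\begin{enumerate}
\item[(i)] {\em There is an absolute constant $C$ such that, for all $S$ and $\beta$, the population is paramagnetic if
\[
\e\le\frac23-\frac{C}{\beta S}.
\]
It is also paramagnetic whenever $\e<1/2$.}

\item[(ii)] {\em For each $\beta_0$ there are $c,C'>0$ such that, when $\beta\le\beta_0$ and $\beta S\ge C'$, the population is ferromagnetic if}
\[
\e\ge\frac23-\frac{c}{\beta S}.
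\]

\item[(iii)] {\em For each fixed $\beta$ there is a number $\kappa(\beta)$, with $0<\kappa(\beta)\le20/(3\beta)$, with the following property. Let $\e=2/3-x/S$ with $x\ge0$ fixed, and let $S\to\infty$. Then, uniformly over the global minima of $f$, $Q\to1$ if $x<\kappa(\beta)$ and $Q\to0$ if $x>\kappa(\beta)$.}

\item[(iv)] {\em Let $P_{\beta,\e}(S)$ be the probability of a transitive majority for $N\to\infty$, averaged over the private rankings. For fixed $\beta$ and fixed $\e<2/3$, as $S\to\infty$,}
\[
\log P_{\beta,\e}(S)=\log P(S)+O(S^{2/3})=-\Theta(S^{5/3}).
\]
\end{enumerate}

It is convenient to work with the field $\la=\beta\e m$. For an antisymmetric matrix $\la$ on any set of $n$ alternatives, put
\begin{equation}
F(\la)=\E\log\Big[\frac1{Z_n}\sum_v e^{(h\D+\la)\cdot v}\Big],\qquad
G(\la)=F(\la)-\frac{|\la|^2}{4h},
\end{equation}
where $Z_n=\sum_v e^{h\D\cdot v}$ does not depend on $\D$. The function $F$ is convex, it vanishes at $0$, and it is even, as one sees by reversing both $\D$ and $v$. We write $\la_A$ for the restriction of $\la$ to a subset $A$, and $G(\la_A)$ is computed with rankings of $A$ only. With $\delta=2/3-\e$ we have
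\begin{equation}
\Psi(\la)\equiv\beta[f(0)-f(m)]=F(\la)-\frac{|\la|^2}{2\beta\e}
=G(\la)-\frac{3\delta}{4h\e}|\la|^2 .
\label{Psi}
\end{equation}
At a minimum of $f$ we have $m=\nabla F(\la)$, which is an average of rankings. Hence $\|\la\|_\infty\le\beta\e$, and this is at most $2h$ when $\e\le2/3$.

\section{A single voter}

When $\la=0$ a vote has the Mallows distribution $e^{h\D\cdot v}/Z_n$ centered at $\D$. We denote its averages by $\avg{\cdot}$, and we recall some classical facts about it \cite{Mallows,FV}.

Let $\sigma(i)$ be the alternative in place $i$ of $\D$, so that $\sigma$ is a uniform permutation. Let $I$ be the set of pairs of places $i<j$ whose order is inverted in $v$. Then $I$ is independent of $\sigma$ and has weight $q^{|I|}$, where $q=e^{-2h}$. Since $\E\D=0$,
\begin{equation}
F(\la)=\E\log\Big\langle\exp\Big[-2\sum_{ij\in I}\la^{\sigma(i)\sigma(j)}\Big]\Big\rangle .
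\label{FI}
\end{equation}
Let $R_i$ and $L_i$ count the inversions of place $i$ with later and with earlier places, respectively. The $R_i$ are independent, with weights $q^t$ on $0\le t\le n-i$. The $L_i$ are also independent, with weights $q^t$ on $0\le t<i$. Each of them is stochastically smaller than a variable $Y$ with $\Pr(Y=t)=(1-q)q^t$, $t\ge0$.

In particular $Z_n=e^{h\binom n2}\prod_{j\le n}[j]$, where $[j]=1+q+\cdots+q^{j-1}$. Hence
\begin{equation}
1\le\frac{Z_{n+n'}}{Z_nZ_{n'}e^{hnn'}}\le\min\{2^{n+n'},e^{\ell}\},\qquad \ell=\frac{\pi^2}{12h}.
\label{binom}
\end{equation}
Indeed the ratio is a $q$-binomial coefficient. It is the sum of $q^t$ over the shuffles of an upper list of length $n$ with a lower list of length $n'$, where $t$ counts the pairs out of order. It is at most $\prod_{j\ge1}(1-q^j)^{-1}\le e^\ell$.

The relative order in $v$ of a block of consecutive places is again Mallows. So the probability $p_d$ that two places are inverted depends only on their distance $d$. Comparing $\avg{L_n}=\sum_{d<n}p_d$ for successive $n$ gives
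\begin{equation}
p_d=\alpha_d-\alpha_{d+1},\qquad \alpha_d=\frac{dq^d}{1-q^d},\qquad
\frac{e^{-2hd}}{2h}\le\alpha_d\le\frac{e^{-hd}}{2h}.
\label{pd}
\end{equation}

\section{The paramagnetic phase}

Statement (i) rests on the following bound. Put $K=2e^{16}$ and $\eta=2^{-20}/K$. Then, on $n$ alternatives,
\begin{equation}
G(\la)\le\frac{20}{\eta}\,\frac{|\la|^2}{h^2n}\qquad\text{if } hn\ge2/\eta\text{ and }\|\la\|_\infty\le2h .
\label{main}
\end{equation}
To prove it we show that each alternative contributes at most a constant to $G$. We then remove the alternatives on which the field is strong, and we split what remains into a weak field and a sparse one.

\subsection{Removing an alternative}

We claim that for every $h$, every $\la$ on a set $A$ of $n$ alternatives and every $a\in A$,
\begin{equation}
G(\la)\le G(\la_{A\setminus a})+5,\qquad\text{and hence}\qquad G(\la)\le5n .
\label{del}
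\end{equation}

Let $\phi=h\D+\la$ be the total field. We say that $v$ {\em violates} a pair if $\phi^{ab}v^{ab}<0$. This lowers $\phi\cdot v$ by $2|\phi^{ab}|$. Since $\E|\phi^{ab}|=\max(h,|\la^{ab}|)$,
\begin{equation}
\E|\phi^{ab}|-h-\frac{(\la^{ab})^2}{4h}=-s(\la^{ab}),\qquad
s(y)=\frac{{\rm dist}(y,\{0,\pm2h\})^2}{4h}.
\label{s}
\end{equation}
We call a pair {\em soft} if $h/2<|\la^{ab}|<3h/2$. A soft pair has $s\ge h/16$, and any other pair has $|\phi^{ab}|\ge h/2$.

Let $r$ be the number of soft pairs containing $a$. Fix $\D$ and a ranking of $A\setminus a$. Inserting $a$ in slot $j\in\{1,\ldots,n\}$ has a cost $c_j=2\sum|\phi^{ab}|$, where the sum runs over the violated pairs containing $a$. Let $j^*$ be a slot of least cost. Each $b$ lying between slots $j$ and $j^*$ contributes $2|\phi^{ab}|$ to one of the two costs. Therefore
\[
c_j\ge\tfrac12(c_j+c_{j^*})\ge\tfrac h2\max(|j-j^*|-r,0),
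\qquad
\sum_je^{-c_j}\le\min(n,\,1+2r+4/h).
\]
With $n_h=\max(1,1/(2h))$ we have $1+2r+4/h\le n_h(9+4hr)$. We also have $[n]\ge e^{-1}\min(n,n_h)$, because $q^t\ge e^{-1}$ for $t\le1/(2h)$. Thus $\sum_je^{-c_j}\le e(9+4hr)[n]$.

Now sum over the rankings of $A\setminus a$, take the logarithm and average over $\D$. Using $Z_n=Z_{n-1}e^{h(n-1)}[n]$ and Eq.~(\ref{s}), we get
\[
G(\la)-G(\la_{A\setminus a})\le1+\log(9+4hr)-\frac{hr}{16}\le\log64+\frac9{64}<5 .
\]

\subsection{Weak fields}

Next we show that, for $n\ge2$,
\begin{equation}
F(\mu)\le\frac{32\,|\mu|^2}{h^2(n-1)}\qquad\text{if }\|\mu\|_\infty\le h/8 .
\label{weak}
\end{equation}
We use a Brascamp--Lieb inequality for a uniform permutation \cite{BCLM}, whose short proof is recalled in \cite{noteBL}. Suppose that each pair of places $ij$ carries a weight $w_{ij}\ge0$ and a positive function $g_{ij}$ of $(\sigma(i),\sigma(j))$. Suppose also that the pairs containing any given place have total weight at most $1/2$. Then
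\begin{equation}
\E\prod g_{ij}^{\,w_{ij}}\le\prod(\E g_{ij})^{w_{ij}} .
\label{BL}
\end{equation}

By Jensen's inequality, moving $\E$ inside the logarithm in Eq.~(\ref{FI}) gives an upper bound. Fix $I$, let $d_i=R_i+L_i$, and give each $ij\in I$ the weight $w_{ij}=1/(2d_{ij})$, where $d_{ij}=\max(d_i,d_j)$. Put
\[
\psi(t)=\E\,e^{-4t\mu^{\sigma(1)\sigma(2)}}=\binom n2^{-1}\sum_{a<b}\cosh(4t\mu^{ab}).
\]
This function is at least one, increasing for $t\ge0$, and log-convex. Apply Eq.~(\ref{BL}) and charge each pair to an endpoint with the larger $d_i$. Place $i$ is charged at most $d_i$ times, so
\[
\E\exp\Big[-2\sum_{ij\in I}\mu^{\sigma(i)\sigma(j)}\Big]
\le\prod_{ij\in I}\psi(d_{ij})^{1/(2d_{ij})}
\le\prod_i\psi(d_i)^{1/2}
\le\prod_i\psi(2R_i)^{1/4}\psi(2L_i)^{1/4}.
\]
We average over $I$, separate the $R_i$ from the $L_i$ by the Cauchy--Schwarz inequality, and use independence within each family. This gives
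\[
F(\mu)\le n\log\E_Y\psi(2Y)^{1/2}\le\frac n2\,[\E_Y\psi(2Y)-1].
\]
Since $8|\mu^{ab}|\le h$, we have $\cosh(8Y\mu^{ab})-1\le(8\mu^{ab}/h)^2[\cosh(hY)-1]$. Moreover $\E_Ye^{hY}=1+e^{-h}$, so that $\E_Y\cosh(hY)-1\le1/2$. Eq.~(\ref{weak}) follows.

\subsection{Sparse fields}

Let $\|\mu\|_\infty\le4h$, and let $\mu$ vanish outside the edges of a graph $\Gamma$ on $n\ge2$ alternatives. Write the degree of $a$ as $\theta_a(n-1)$, and put $h_0=\min(h,1)$. We show that
\begin{equation}
F(\mu)\le\frac{4Kh\,|\Gamma|}{h_0(n-1)}\qquad\text{if all }\theta_a\le1/K ,
\label{sparse}
\end{equation}
where $|\Gamma|$ is the number of edges.

If $ij\in I$, every place between $i$ and $j$ is inverted with one of them. So $j-i<R_i+L_j$, and either $j-i\le2R_i$ or $j-i\le2L_j$. Let $N_i^+(t)$ count the neighbors of $\sigma(i)$ in $\Gamma$ which lie at most $2t$ places after $i$. Define $N_i^-(t)$ likewise with the places before $i$. The number of inverted edges of $\Gamma$ is then at most $\sum_i[N_i^+(R_i)+N_i^-(L_i)]$. Eq.~(\ref{FI}), the Cauchy--Schwarz inequality and independence give
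\begin{equation}
F(\mu)\le\frac12\sum_{i,\pm}\E\log\E_Y\,e^{16hN_i^\pm(Y)} .
\label{Npm}
\end{equation}

For any bounded sequence of integers $N(t)\ge0$ with $N(0)=0$,
\begin{equation}
\log\E_Ye^{16hN(Y)}\le2h\sum_{t\ge1}e^{-2h_0t}\big(e^{16h_0N(t)}-1\big).
\label{logN}
\end{equation}
For $h\le1$ this follows from $\log(1+y)\le y$ and $1-q\le2h$. For $h>1$, put $y_t=2e^{-2t}(e^{16N(t)}-1)$. Then $q^t(e^{16hN(t)}-1)\le y_t^h$, and $1+\sum y_t^h\le(1+\sum y_t)^h$ gives the claim.

Given $\sigma(i)=a$, the variable $N_i^\pm(t)$ counts the successes in at most $2t$ draws without replacement, with success fraction $\theta_a$. Its exponential moments are at most those for drawing with replacement \cite{Hoeffding}. Using convexity of the exponential twice, we get
\[
\E\big[e^{16h_0N_i^\pm(t)}\,\big|\,\sigma(i)=a\big]
\le e^{2t\theta_a(e^{16h_0}-1)}\le e^{K\theta_ah_0t}\le1+K\theta_ae^{h_0t}.
\]
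So the right side of Eq.~(\ref{logN}) has conditional mean at most $2K\theta_ah/h_0$. We insert this in Eq.~(\ref{Npm}) and use $\sum_a\theta_a=2|\Gamma|/(n-1)$ to obtain Eq.~(\ref{sparse}).

\subsection{General fields}

Let $\|\la\|_\infty\le2h$, and call $\sum_b(\la^{ab})^2$ the {\em load} of $a$. We first check that
\begin{equation}
G(\la)\le0\qquad\text{if $hn\ge1/\eta$ and all loads are at most $\eta h^2n$.}
\label{light}
\end{equation}
We may assume $n\ge2$, so that $h(n-1)\ge2^{19}K$. Let $\Gamma$ consist of the pairs with $|\la^{ab}|>h/16$. Write $\la=\la'+\la''$, where $\la''$ is the part supported on $\Gamma$. Eq.~(\ref{weak}) gives $F(2\la')\le|\la'|^2/(2h)$.

The degrees of $\Gamma$ are at most $256\eta n$, so $\theta_a\le512\eta=2^{-11}/K$. If $\Gamma$ has an edge, this forces $n-1\ge2^{11}K$, and hence $h_0(n-1)\ge2^{11}K$. Eq.~(\ref{sparse}) then gives $F(2\la'')\le h|\Gamma|/512\le|\la''|^2/(2h)$. By convexity $F(\la)\le\frac12F(2\la')+\frac12F(2\la'')\le|\la|^2/(4h)$, which is Eq.~(\ref{light}).

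We can now prove Eq.~(\ref{main}). Start with $n$ alternatives. As long as at least $n/2$ remain, remove one whose load in the remaining set exceeds $\eta h^2n/2$, if there is any. If $k$ alternatives are removed in all, then $|\la|^2\ge k\eta h^2n/2$. If at least $n/2$ remain at the end, Eqs.~(\ref{del}) and (\ref{light}) give $G(\la)\le5k$. Otherwise $G(\la)\le5n\le10k$. In both cases Eq.~(\ref{main}) follows.

To deduce statement (i), take $C=60/\eta$ and suppose $\delta\ge C/(\beta S)$. Then $h\ge\beta/3$, and $\delta<2/3$ implies $hS\ge2/\eta$. Moreover
\[
\frac{3\delta}{4h\e}\ge\frac{9\delta}{8h}>\frac{20}{\eta h^2S}.
\]
By Eqs.~(\ref{Psi}) and (\ref{main}), $\Psi$ is bounded above by a negative multiple of $|\la|^2$ on the box $\|\la\|_\infty\le2h$. This box contains all the maxima of $\Psi$, so the population is paramagnetic.

It remains to treat $\e<1/2$. Let $\chi(y)=\sum_ve^{-h|y-v|^2/2}$. All rankings have the same norm and $\chi(\D)$ does not depend on $\D$, so
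\[
F(\la)-\frac{|\la|^2}{2h}=\E\log\frac{\chi(\D+\la/h)}{\chi(\D)}\le\log\frac{\E\chi(\D+\la/h)}{\E\chi(\D)}\le0 .
\]
The last step holds because the Fourier transform of $y\mapsto\E\chi(\D+y)$ is a Gaussian times $|\sum_ve^{i\xi\cdot v}|^2$. It is nonnegative, so the function is largest at $y=0$. For $\e<1/2$ we have $\beta\e<h$, and $\Psi$ is again bounded above by a negative multiple of $|\la|^2$. This completes the proof of (i).

\section{The ferromagnetic phase}

To prove that the population is polarized it suffices to find one trial state with $\Psi>0$. Divide the alternatives into an ordered list of tiers, the same for all voters. Let $w=w(\D)$ be the ranking which follows the order of the tiers, and follows $\D$ inside each tier. In the trial state, a voter draws $v$ from the Mallows distribution centered at $w$, with the same parameter $h$.

Let $M_{st}$ be the number of pairs between tiers $s<t$, and let $X_{st}$ be the mean number of them on which $v$ and $w$ differ. Let $M$ and $X$ be their sums over $s<t$. For places $i<j$ of $w$ which belong to different tiers, let $\omega_{ij}$ be the probability that $\D$ agrees with $w$ on the two alternatives in these places. With sums running over such pairs of places, put
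\begin{equation}
B=\sum\omega_{ij}\,p_{j-i},\qquad W=\sum_{s<t}\frac{X_{st}^2}{M_{st}}-B .
\end{equation}

By symmetry, the mean vote $\bar m$ vanishes inside each tier and equals $1-2X_{st}/M_{st}$ between tiers $s<t$. Hence $|\bar m|^2=M-4X+4B+4W$. Each given pair of alternatives is ordered either way by $\D$ with probability $1/2$, so $\sum\omega_{ij}=M/2$. The mean relative entropy of the trial distribution with respect to the Mallows distribution centered at $\D$ is therefore
\[
h\,\E[(w-\D)\cdot v]=2h\sum(1-\omega_{ij})(1-2p_{j-i})=h(M-4X+4B)=h|\bar m|^2-4hW .
\]
The Gibbs variational principle gives $F(\la)\ge\la\cdot\bar m-h|\bar m|^2+4hW$, and in particular
\begin{equation}
G(2h\bar m)\ge4hW,\qquad
\Psi(\beta\e\bar m)\ge4hW-\tfrac32\beta\delta\,|\bar m|^2 .
\label{trial}
\end{equation}

This formula shows where the order comes from. At $\e=2/3$ the terms proportional to $M$ and to $X$ cancel exactly. The gain left in $W$ decays as a power of the size of the tiers. The loss $B$ turns out to decay exponentially, because $\D$ rarely prefers one of the worst members of a tier to one of the best members of the next.

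\subsection{Many tiers}

Let $h\le\beta_0$, and let $T\ge\beta_0$ be a large constant depending only on $\beta_0$. Assume $hS\ge4T$ and put $k=\lceil T/h\rceil$, so that $k\le2T/h\le S/2$. Form $\lfloor S/k\rfloor$ tiers with sizes in $[k,2k)$. There are at least $S/(3k)\ge hS/(6T)$ boundaries between them.

For two adjacent tiers, Eq.~(\ref{pd}) gives
\[
X_{st}\ge\sum_{i=1}^k(\alpha_i-\alpha_{i+k})\ge\sum_{i\ge1}\alpha_i-2\sum_{i>k}\alpha_i
\ge\frac1{h^2}\Big(\frac{e^{-2\beta_0}}4-e^{-T}\Big).
\]
Also $M_{st}\le16T^2/h^2$. For large $T$, each boundary thus contributes a gain
\begin{equation}
\frac{X_{st}^2}{M_{st}}\ge\frac{e^{-4\beta_0}}{1024\,T^2h^2}.
\label{gain}
\end{equation}

To bound $B$, assign each pair of places to a boundary which separates them. A boundary receives at most $d$ pairs at distance $d$. Generate $\D$ from independent uniform scores in $[0,1]$. For a pair at distance $d\le k/4$, agreement of $\D$ with $w$ requires one of two events: fewer than $k/4$ members of the upper tier score below $1/2$, or fewer than $k/4$ members of the lower tier score above $1/2$. Hoeffding's inequality \cite{Hoeffding} gives $\omega_{ij}\le2e^{-k/8}$. For the other pairs we use $\omega_{ij}\le1$. By Eq.~(\ref{pd}),
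\[
\sum_{d\ge d_0}d\,p_d=d_0\alpha_{d_0}+\sum_{d>d_0}\alpha_d\le\frac{(1+hd_0)e^{-hd_0}}{2h^2}.
\]
So each boundary contributes to $B$ at most
\[
h^{-2}\big[e^{-T/(8\beta_0)}+(1+T/4)e^{-T/4}\big].
\]
We fix $T$ so large that this is less than half of the right side of Eq.~(\ref{gain}). Summing over the boundaries, we find $c=c(\beta_0)>0$ such that
\begin{equation}
4hW\ge cS\qquad\text{if }h\le\beta_0\text{ and }hS\ge4T .
\label{cS}
\end{equation}

We can now prove (ii), with this $c$ and $C'=\max(16T,25)$. If $\e\le3/4$ then $hS\ge\beta S/4\ge4T$. Since $|\bar m|^2\le S^2/2$, Eqs.~(\ref{trial}) and (\ref{cS}) give $\max\Psi\ge cS/4$ whenever $\delta\le c/(\beta S)$.

If $\e>3/4$, divide the alternatives into two nearly equal halves, so that $M\ge2S^2/9$. Put $\la^{ab}=\beta\e$ from the upper half to the lower one, and $\la^{ab}=0$ inside each half. Keep in $F$ only the votes which respect the order of the halves. Eq.~(\ref{binom}) gives $F(\la)\ge(\beta\e-h)M-S\log2$. Hence
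\[
\Psi(\la)\ge\tfrac12\beta(3\e-2)M-S\log2\ge\beta S^2/36-S\log2>0 .
\]

\subsection{Two tiers}

Two tiers of size $k=S/2$ give explicit examples. Here $M=k^2$ and $X=\sum_{i\le k}(\alpha_i-\alpha_{i+k})$. For $\delta>0$ we have $h\ge\beta/3$, so by Eq.~(\ref{trial}) the population is ferromagnetic if
\begin{equation}
W>\tfrac98\,\delta k^2 .
\label{crit}
\end{equation}
The $i$th lowest place of the upper tier and the $j$th highest place of the lower tier are at distance $d=i+j-1$. The ranking $\D$ agrees with $w$ on them when at least $k-i+1$ of its first $k-i+j$ alternatives belong to the upper tier. This has probability
\[
\omega=\binom{2k}{k}^{-1}\sum_{t>k-i}\binom{k-i+j}{t}\binom{k+i-j}{k-t}.
\]

Take first $k=7$ and $q=1/10$. The sums of $3432\,\omega$ over the pairs at distance $d=1,\ldots,6$ are
\[
1,\quad16,\quad122,\quad592,\quad2063,\quad5536 .
\]
The larger distances contribute at most $7\alpha_7$ to $B$. With $\alpha_d=d/(10^d-1)$ we obtain $B<3.0\times10^{-4}$ and $X>0.1347$, hence $W>7\times10^{-5}$. So already for $S=14$ the population is ferromagnetic at $\e=2/3-10^{-6}$ and $h=\frac12\log10$.

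Take next $hS=8$ and $k\to\infty$. Then
\[
\frac X{k^2}\to\frac1{64}\Big(\int_0^8-\int_8^{16}\Big)\frac{t\,dt}{e^t-1}
\ge\frac1{64}\Big(\frac{\pi^2}6-\frac{18}{e^8-1}\Big)>0.0256 .
\]
For any $\zeta>0$, the law of large numbers for the scores gives $\omega\to0$ uniformly on the pairs with $d\le(1-\zeta)k$. The other pairs contribute at most $k\alpha_{\lceil(1-\zeta)k\rceil}$ to $B$. Thus $\limsup B/k^2\le1/(e^8-1)<3.36\times10^{-4}$, and $\liminf W/k^2>3.1\times10^{-4}$. By Eq.~(\ref{crit}), for every large even $S$ the population is ferromagnetic at
\begin{equation}
\e=0.6664,\qquad\beta=\frac{8}{(1-\e)S}.
\label{example}
\end{equation}

In both examples, statement (i) shows that the population becomes paramagnetic if either $S$ or $\beta$ is increased enough, with the other parameters fixed. It is also paramagnetic for $\beta\e\binom S2<1$, because the Hessian of $F$ is at most $\binom S2$. So the phase diagram is re-entrant in the temperature, and the ferromagnetic region is not increasing in $S$.

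\section{The transition for large $S$}

We now prove (iii). In this section $h$ stays in a compact subset of $(0,\infty)$, and the error terms are uniform in $h$ and $\la$.

\subsection{The gain per alternative}

Let $G_n$ be the maximum of $G$ on $n$ alternatives. It is attained where $\la=2h\nabla F(\la)$, hence in the box $\|\la\|_\infty\le2h$. Take maximizers on two disjoint sets, and join them by the field $2h$ from the first set to the second. Keeping only the votes which put the first set above the second, Eq.~(\ref{binom}) gives $G_{n+n'}\ge G_n+G_{n'}-\ell$. By Fekete's lemma the limit
\begin{equation}
g(h)=\lim_{n\to\infty}G_n/n\qquad\text{exists, and}\qquad G_n\le g(h)\,n+\ell .
\label{g}
\end{equation}
Eqs.~(\ref{del}), (\ref{trial}) and (\ref{cS}) show that $0<g(h)\le5$. Moreover
\[
G_n+\sum_{j\le n}\log[j]=\max_m\Big\{\E\log\sum_ve^{h(\D+2m)\cdot v}-h\binom n2-h|m|^2\Big\}
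\]
is convex in $h$, and $\sum_{j\le n}\log[j]=-n\log(1-q)+O(1)$. Therefore $g$ is continuous and the limit in Eq.~(\ref{g}) is locally uniform in $h$.

\subsection{Partial polarization}

We need to know that a partly polarized state obtains at most its proportional share of this gain. On $S$ alternatives, put $\rho=|\la|^2/[4h^2\binom S2]$. We claim that
\begin{equation}
G(\la)\le g(h)\,\rho S+o(S)\qquad\text{if }\|\la\|_\infty\le2h .
\label{share}
\end{equation}
We may assume $G(\la)\ge0$. The proof finds a set of about $(1-\rho)S$ alternatives, or more, which carries almost no field and can be split off.

First we show that $\la$ looks like an order with ties on most triples. Let $\tau^{ab}$ be the sign of $\la^{ab}$ if $|\la^{ab}|>h$, and $0$ (a tie) otherwise. Let $V$ be the minimum over $v$ of the sum of $|\phi^{ab}|$ over the violated pairs. Bound the sum over $v$ by $S!$ times its largest term. Using $Z_S\ge e^{h\binom S2}$ and Eq.~(\ref{s}), we get
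\begin{equation}
\frac{|\la-2h\tau|^2}{4h}+2\,\E V\le\log S! .
\label{stab}
\end{equation}
So there are $O(S\log S)$ soft pairs, and the fraction of tied pairs is $1-\rho+o(1)$.

Call a triple {\em bad} if it contains a soft pair, or if $\tau$ on it is not a transitive order with ties. In the second case $\tau$ is a cycle, or has the form $a\succ b\succ c\sim a$, or has the form $a\succ b\sim c\sim a$. If no pair of such a triple is soft, the sign of $\phi$ equals $\tau$ on its strict pairs and $\D$ on its ties. These signs form a cycle with probability at least $1/6$. When they do, every $v$ violates a pair of the triple, and that pair has $|\phi^{ab}|\ge h/2$. A pair lies in fewer than $S$ triples, so Eq.~(\ref{stab}) shows that there are $O(S^2\log S)$ bad triples.

It follows that all but $o(S)$ alternatives lie in at most $S^{3/2}$ bad triples. By averaging, one of these, say $a$, is tied with at least $(1-\rho-o(1))S$ others. Divide the alternatives $b$ into classes $A_+,A_0,A_-$ according to the value of $\tau^{ba}$, with $a\in A_0$. Call a pair {\em regular} if it does not contain $a$ and does not form a bad triple with $a$. At most $2S^{3/2}$ pairs are irregular. A regular pair inside $A_0$ is tied. On a regular pair between two classes, $|\phi|\ge h/2$ and the sign of $\phi$ agrees with the order $A_+\succ A_0\succ A_-$.

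In particular Eq.~(\ref{stab}) gives $|\la_{A_0}|^2=O(S^{3/2})$. Hence $G(\la_{A_0})\le O(S^{3/4})$, by Eq.~(\ref{del}) if $|A_0|\le S^{3/4}$ and by Eq.~(\ref{main}) otherwise.

Finally we separate the classes. A vote consists of a ranking of each class and a shuffle of the three rankings. Suppose that the shuffle has $t$ pairs out of the order $A_+\succ A_0\succ A_-$. Then the violations between classes cost at least $h\max(t-2S^{3/2},0)\ge u(t-2S^{3/2})$, where $u=S^{-3/4}\le h$ for large $S$. Applying the upper bound of Eq.~(\ref{binom}) twice, with $q$ replaced by $e^{-u}$, we get
\[
\sum_{\rm shuffles}e^{-\rm cost}\le\exp\Big(2uS^{3/2}+\frac{\pi^2}{3u}\Big)=e^{O(S^{3/4})}.
\]
We use the lower bound of Eq.~(\ref{binom}) for $Z_S$, and Eq.~(\ref{s}) on the pairs between classes. This gives
\[
G(\la)\le G(\la_{A_+})+G(\la_{A_0})+G(\la_{A_-})+O(S^{3/4})\le g(h)(S-|A_0|)+O(S^{3/4}),
\]
where the last step uses Eq.~(\ref{g}). This proves Eq.~(\ref{share}).

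Now fix $\beta$ and let $\e=2/3-x/S$ with $x\ge0$. Then $h\to\beta/3$, and on the box $\|\la\|_\infty\le2h$ Eq.~(\ref{Psi}) reads $\Psi=G-\frac34\beta x\rho S+o(S)$. Define
\begin{equation}
\kappa(\beta)=\frac{4\,g(\beta/3)}{3\beta}.
\end{equation}
Testing $\la=0$ and a maximizer of $G$ bounds $\max\Psi$ from below, while Eq.~(\ref{share}) bounds it from above. At any global minimum of $f$ we thus have
\[
\max(\kappa-x,0)\le(\kappa-x)\rho+o(1).
\]
So $\rho\to1$ if $x<\kappa$ and $\rho\to0$ if $x>\kappa$. Since $\rho=(\beta\e/2h)^2Q$ and $\beta\e/2h\to1$, statement (iii) follows.

\section{$P(S)$ below the threshold}

Fix $\beta$ and $\e<2/3$, and put $\gamma=\beta\e$. By (i) the population is paramagnetic for large $S$. Let ${\cal J}$ be the Hessian of $F$ at $0$, and let ${\cal C}$ be the covariance matrix of a uniform ranking. As $N\to\infty$, the variable $z=N^{-1/2}\sum_iv_i$ becomes a centered Gaussian with covariance
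\begin{equation}
\Sigma={\cal J}(1-\gamma{\cal J})^{-1}+(1-\gamma{\cal J})^{-1}({\cal C}-{\cal J})(1-\gamma{\cal J})^{-1}.
\label{Sigma}
\end{equation}

This Gaussian law was derived in Ref.~\cite{RM}. It is justified by the usual Laplace argument (see Ref.~\cite{AP} for $S=2$), as follows. Add to $z$ an independent centered Gaussian of covariance $\gamma^{-1}$. Given the $\D_i$, the sum $u$ has density proportional to
\[
\exp\big[N\Psi(\gamma u/\sqrt N)+\gamma\,y\cdot u+o(1)|u|^2\big],\qquad y=N^{-1/2}\sum_i\avg{v}_{\D_i}.
\]
The error term is uniform in $u$, because the frequencies of the private rankings converge and each function $\log\avg{e^{\la\cdot v}}_\D$ has a bounded Hessian. The variable $y$ becomes Gaussian with covariance ${\cal C}-{\cal J}$. In the paramagnetic phase $\Psi$ is bounded above by a negative multiple of $|\la|^2$, so dominated convergence applies. Given $y$, the limit of $u$ is Gaussian with mean $(1-\gamma{\cal J})^{-1}y$ and covariance $\gamma^{-1}(1-\gamma{\cal J})^{-1}$. Averaging over $y$ and removing the added Gaussian gives Eq.~(\ref{Sigma}).

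Under relabeling of the alternatives, the antisymmetric matrices split into two inequivalent irreducible subspaces. One consists of the matrices $\xi_a-\xi_b$ and has dimension $S-1$. The other is its orthogonal complement. Both ${\cal C}$ and ${\cal J}$ are scalar on each of them, and the eigenvalues of ${\cal C}$ are $(S+1)/3$ and $1/3$, respectively \cite{RM}. Eq.~(\ref{weak}) gives
\[
0\le{\cal J}\le\frac{64}{h^2(S-1)} .
\]
So the eigenvalues of $\Sigma$ are those of ${\cal C}$ times $1+O(1/S)$.

Transitivity depends only on the signs of $z$. We may therefore rescale $\Sigma$ so that it agrees with ${\cal C}$ on the second subspace. The two Gaussian laws then differ in only $S-1$ coordinates, where the ratio of the variances is $1+t$ with $t=O(1/S)$. In one such coordinate, the $p$th moment of the likelihood ratio is
\[
(1+t)^{-(p-1)/2}\,[1-(p-1)t]^{-1/2}=e^{O(p^2t^2)}\qquad(p\ge1,\ p|t|\le1/4).
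\]
Take $p$ to be a small constant times $S$. The full likelihood ratio then has $L^p$ norm $e^{O(Spt^2)}=O(1)$, and the same holds with the two laws exchanged. H\"older's inequality gives
\[
P_{\beta,\e}(S)\le O(1)\,P(S)^{1-1/p},\qquad P(S)\le O(1)\,P_{\beta,\e}(S)^{1-1/p}.
\]
Together with $\log P(S)=-\Theta(S^{5/3})$ \cite{Mossel}, this proves (iv).

\section{Conclusions}

We have determined how far the polarized phase of the Raffaelli--Marsili model extends when the alternatives are many. At any fixed positive temperature, the population is polarized for all large $S$ if and only if $\e\ge2/3$. The threshold approaches $2/3$ from below, at a distance of order $1/(\beta S)$ when $\beta$ is bounded and $\beta S$ is large. Just below $2/3$, therefore, errors can polarize a population that would remain divided without them, and further alternatives eventually undo the effect.

The shifts certified by our explicit examples are numerically small, and we have not optimized the constant $C$, which our proof makes of order $10^{15}$. The infimum of the values of $\e$ at which polarization occurs, over all $S$ and $\beta$, lies between $1/2$ and $0.6664$ by (i) and Eq.~(\ref{example}). We have not found its exact value, nor a closed form for $\kappa(\beta)$. Our results on the ferromagnetic side concern the magnetization, and they do not assert that the majority there is transitive.

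\begin{thebibliography}{99}
\bibitem{noteBL} This is the semigroup argument of Ref.~\cite{BCLM}. Let each $g_{ij}$ evolve by $\partial_tg(\sigma)=\sum_\pi[g(\sigma\pi)-g(\sigma)]$, where $\pi$ runs over the transpositions. Since $\sum_\pi g(\sigma\pi)=\sum_\pi g(\pi\sigma)$, it remains a function of $(\sigma(i),\sigma(j))$, and it tends to $\E g_{ij}$. For $U=\prod g_{ij}^{w_{ij}}$ we have $\partial_tU=U\sum_\pi\sum_{ij}w_{ij}[g_{ij}(\sigma\pi)/g_{ij}(\sigma)-1]$. For a given $\pi$ only the pairs which meet $\pi$ contribute, and their total weight is at most one. The inequality between arithmetic and geometric means then gives $\partial_tU\ge\sum_\pi[U(\sigma\pi)-U(\sigma)]$. The right side has mean zero, so $\E U$ is nondecreasing. Letting $t\to\infty$ gives Eq.~(\ref{BL}).
\end{thebibliography}

\end{document}
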